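# The Price of a Fixed Budget in Real-Valued Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every action class and up to a universal constant, how much harder fixed-budget combinatorial pure exploration is than its fixed-confidence counterpart. Let $\rho(\mu)$ be the optimal fixed-confidence complexity of an instance. We associate with each class $\mathcal A$ a covering number $\kappa(\mathcal A)$ and give a parameter-free algorithm whose probability of error at every budget $T$ is $O(\sqrt{|\mathcal A|\log T})\exp(-\Omega(T/(\kappa(\mathcal A)\rho(\mu))))$. For no class can $\kappa(\mathcal A)$ be improved by more than a constant. The factor $\log d$ known from best arm identification with $d$ arms turns out not to be universal. The price $\kappa$ is logarithmic in the largest connected component for matroids, linear in $d$ for some knapsack problems, and $\Theta(\min\{d,\log(2dB)\})$ for the worst class in $\{0,\dots,B\}^d$. Finally, when the class is accessed through polynomially many oracle calls and $d\le B\le 2^{\sqrt d}$, we show that the optimal worst-case price rises from $\Theta(\log B)$ to $\Theta(\sqrt{d\log B})$.

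## 1 Introduction

In pure exploration of the multi-armed bandit, a player samples unknown distributions in order to make one final decision (Audibert et al., 2010). In the combinatorial version (Chen et al., 2014), there are $d$ arms with mean vector $\mu$, and the decision should maximize $\langle\mu,\pi\rangle$ over an action class $\mathcal A$. Allowing $\mathcal A\subset\mathbb R^d$ gives the real-valued problem (R-CPE-MAB), which covers knapsack and transportation problems.

With fixed confidence, the difficulty of an instance is understood. As the error probability $\delta$ tends to zero, order $\rho(\mu)\log(1/\delta)$ samples are necessary and sufficient, where $\rho(\mu)$ is the value of a convex program (Chen et al., 2017; Fiez et al., 2019). With a fixed budget $T$, one would like an error probability of $\exp(-T/\rho(\mu))$. For best arm identification this is impossible, and a factor of order $\log d$ is lost in the exponent (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026). We call the factor that must be lost the *price* of a fixed budget.

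Beyond a few special classes, the price has been unknown. The Peace algorithm of Katz-Samuels et al. (2020) loses a Gaussian-width term and a scale-dependent logarithm. The reduction of Balagopalan et al. (2026) loses a factor $\log T$. Nakamura and Sugiyama (2023) sought algorithms for the R-CPE-MAB that are optimal and that can handle exponentially large classes through an oracle. They left open whether the factor $\log d$ is needed for general action classes. For linear bandits, Maynard-Zhang et al. (2026) note that no fixed-budget lower bound depending on the arm set is known in the stationary setting.

In this work, we first introduce a covering number $\kappa(\mathcal A)$ and show that every algorithm pays it. We then give the Least Favorable Voting (LFV) algorithm, which pays $O(\kappa(\mathcal A))$ for every class, with a guarantee at every budget. It solves one convex program of size polynomial in $|\mathcal A|$, $d$ and $\log T$ per round. Both results extend to transductive linear bandits.

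For exponentially large classes, we give the Combinatorial Successive Cuts (CSC) algorithm, which needs only a linear optimization oracle. Its price is larger, and we prove that no algorithm with polynomially many oracle calls does better in the worst case. The table summarizes the results. Each entry is tight up to a constant factor.

| Action class | Optimal price |
|---|---|
| Any $\mathcal A$ | $\kappa(\mathcal A)$ |
| Bases of a matroid whose largest component has $c$ elements | $\log c$ |
| Knapsack filled exactly by $a_s$ copies of item $s$, with $a_1\le\dots\le a_d$ | $\sum_s a_s^2/(a_1^2+\dots+a_s^2)$ |
| Worst class in $\{0,\dots,B\}^d$ | $\min\{d,\log(2dB)\}$ |
| The same with $\mathrm{poly}(d)$ oracle calls, for $d\le B\le2^{\sqrt d}$ | $\sqrt{d\log B}$ |

## 2 Problem Formulation

There are $d$ arms. Pulling arm $s$ gives an independent 1-sub-Gaussian reward with mean $\mu_s\in[-1,1]$. Other known bounds on the means and the noise reduce to this case by rescaling. A *Gaussian instance* has rewards $\mathcal N(\mu_s,1)$.

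The action class $\mathcal A\subset\mathbb R^d$ is finite, with $K=|\mathcal A|\ge2$. We assume that the best action $\pi^*=\pi^*(\mu)=\arg\max_{\pi\in\mathcal A}\langle\mu,\pi\rangle$ is unique, and we write $\Delta(\pi)=\langle\mu,\pi^*-\pi\rangle$. After at most $T$ pulls, the player outputs $\pi^{\rm out}$. We write $\mathrm{Err}(\mu)=\Pr[\pi^{\rm out}\ne\pi^*]$.

Let $\Pi_d$ be the probability simplex and $e_s$ the standard basis vectors. For $n\in\mathbb R^d_{\ge0}$, put
$$|n|=\sum_sn_s,\qquad \|x\|_n^2=\sum_sn_sx_s^2,\qquad \|x\|_{1/n}^2=\sum_s x_s^2/n_s,$$
where $0/0=0$ and $y/0=\infty$ for $y>0$. The complexity of any $\mu\in\mathbb R^d$ with a unique best action is
$$\rho(\mu)=\min\{|n| : \|\pi^*-\pi\|_{1/n}\le\Delta(\pi)\ \text{ for all }\pi\in\mathcal A\}.\tag{1}$$
This is the quantity $\rho^*$ of Katz-Samuels et al. (2020). It satisfies $\rho(t\mu)=\rho(\mu)/t^2$ for $t>0$.

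Let $n^*$ attain the minimum. By convexity, the constraints in (1) hold on all of $\mathrm{conv}(\mathcal A)$. Hence, for $\pi\in\mathrm{conv}(\mathcal A)$,
$$|\pi_s^*-\pi_s|\le\sqrt{n_s^*}\,\Delta(\pi),\qquad \|\pi^*-\pi\|_1\le\sqrt{\rho(\mu)}\,\Delta(\pi).\tag{2}$$
In particular, $\rho\ge1$ on $[-1,1]^d$.

Nakamura and Sugiyama (2023) use $\mathbf H=\sum_s\Delta_s^{-2}$, where $\Delta_s=\min_{\pi\neq\pi^*}\Delta(\pi)/|\pi^*_s-\pi_s|$. By (2), $\mathbf H\le\rho$. If every edge of $\mathrm{conv}(\mathcal A)$ changes at most two coordinates, then also $\rho\le2\mathbf H$. Indeed, $n_s=2\Delta_s^{-2}$ then satisfies (1) along the edges at $\pi^*$, and therefore along their nonnegative combinations.

## 3 Lower Bound for an Arbitrary Action Class

In this section, we define $\kappa(\mathcal A)$, show that it must be paid, and compute it for several problems.

### 3.1 The Covering Number

Suppose that the observations look as though the mean vector were $\lambda$. The player settles on one action $\sigma$. Her samples must then refute, simultaneously, all instances in which $\sigma$ is wrong.

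**Definition 1.** A vector $n\in\mathbb R^d_{\ge0}$ *covers* $\lambda\in\mathbb R^d$ if there is an action $\sigma$, called the exception, such that
$$\|\mu-\lambda\|_n^2\ge1/\rho(\mu)$$
for every $\mu\in\mathbb R^d$ that has a unique best action different from $\sigma$. We define
$$\kappa(\mathcal A)=\sup_{\lambda\in\mathbb R^d}\ \min\{|n| : n\text{ covers }\lambda\}.$$

This adapts the one-shot game of Komiyama et al. (2022) and Degenne (2023) to our problem. The next theorem is a finite-budget form of their change-of-measure bounds.

**Theorem 1.** *For every $\mathcal A$ and every $0<c<\kappa(\mathcal A)$, there is a finite set of Gaussian instances in $[-1,1]^d$ with the following property. For every budget $T$ and every algorithm, one of them satisfies*
$$\mathrm{Err}(\mu)\ge\frac14\exp\Big(-\frac{T}{c\,\rho(\mu)}\Big).$$

The proof is in Appendix A.

### 3.2 The Price of Specific Problems

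**Theorem 2.**

*(a) Every class satisfies $1\le\kappa(\mathcal A)\le d$. If $\mathcal A\subseteq\{0,\dots,B\}^d$, then $\kappa(\mathcal A)\le8+16\log_2(dB)$.*

*(b) Let $\mathcal A=\{0,a_1e_1,\dots,a_de_d\}$ with $0<a_1\le\dots\le a_d$. Then*
$$\frac\Lambda4\le\kappa(\mathcal A)\le2\Lambda,\qquad\text{where}\quad \Lambda=\sum_{s=1}^d\frac{a_s^2}{a_1^2+\dots+a_s^2}.$$

*(c) For classes on disjoint sets of arms, $\kappa(\mathcal A_1\times\dots\times\mathcal A_m)\le8\max_l\kappa(\mathcal A_l)$.*

*(d) If $\mathcal A$ consists of the bases of a matroid whose largest connected component has $c\ge2$ elements, then $\kappa(\mathcal A)=\Theta(\log c)$.*

The proof is in Appendix B. The bound by $d$ reflects uniform sampling and appears in Degenne (2023). He showed that it is attained by the task of testing whether all means exceed a threshold. Part (b) shows that order $d$ is already reached when maximizing a linear function over $d+1$ actions.

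**The Knapsack Problem.** Suppose that the weight of each item divides the capacity, so that exactly $a_s$ copies of item $s$ fill the knapsack. The extreme packings then form the class in (b). This class also describes best arm identification with noise levels $a_s$ (Lalitha et al., 2023), with one additional arm of known mean.

Equal $a_s$ give $\Lambda=\Theta(\log (2d))$. If instead $a_s$ doubles at each step until it would exceed $B$, each of these steps contributes at least $3/4$ to $\Lambda$. Together with (a), this gives
$$\max_{\mathcal A\subseteq\{0,\dots,B\}^d}\kappa(\mathcal A)=\Theta(\min\{d,\log(2dB)\}).$$

For $a_s=2^s$, the hard instances can be chosen with $\rho\le16^d$. As a consequence, a guarantee $\mathrm{poly}(K,T)\exp(-T/(f(T)\rho))$ for all classes requires $f(T)=\Omega(\log T)$ (Appendix B.6). This is the order lost by Balagopalan et al. (2026).

**The Factor $\log d$.** In (b) and (d), we have $\mathbf H\le\rho\le2\mathbf H$. Together with Theorem 3 below, this answers the question of Nakamura and Sugiyama (2023). For a matroid, the lower bound $\exp(-O(T/(\mathbf H\log d)))$ holds exactly when some component has $d^{\Omega(1)}$ elements. For some knapsack problems, the stronger bound $\exp(-O(T/(\mathbf Hd)))$ holds. Part (c) also explains the constant price of thresholding bandits, where $\mathcal A=\{0,1\}^d$ (Locatelli et al., 2016).

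## 4 The Least Favorable Voting (LFV) Algorithm

In this section, we give an algorithm that matches Theorem 1 for every action class.

### 4.1 LFV Algorithm

For $\pi\in\mathcal A$ and $j\in\{0,\dots,\lceil\log_2T\rceil\}$, define the *hypothesis* $h=(\pi,j)$ by
$$\pi_h=\pi,\qquad\tau_h=2^{-j},\qquad C_h=\{\nu\in[-1,1]^d:\pi^*(\nu)=\pi,\ \rho(\nu)\le2^j\}.$$
We discard hypotheses with $C_h=\emptyset$ and let $M$ be the number that remain. If $M=0$, the output is arbitrary.

Each $C_h$ is compact and convex (Lemma 3). It can therefore be tested through a single least favorable point, and the algorithm needs only one weight per hypothesis. In each round, the algorithm votes for an action and raises the weights of the hypotheses that disagree with the vote. Easier hypotheses receive a larger bonus, which is how all levels of difficulty are served at once.

> **Algorithm 1: LFV**
>
> Set $\eta=1/80$, $\beta=1/320$, and $u_h=1/M$ for all $h$. For $t=1,\dots,T$:
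>
> 1. Let $q_h=u_h/\sum_{h'}u_{h'}$.
> 2. Find a saddle point $(w,(\nu_h)_h)$ of
> $$\max_{w\in\Pi_d}\ \min_{(\nu_h)\in\prod_h C_h}\ \sum_hq_h\Big\|\nu_h-\sum_{h'}q_{h'}\nu_{h'}\Big\|_w^2.$$
> Let $V$ be its value and let $\lambda=\sum_hq_h\nu_h$.
> 3. Vote for an action $\sigma_t$ that minimizes $U=\sum_{h:\pi_h\ne\sigma_t}q_h\tau_h$.
> 4. Set $b_h=\min\{1,\tau_hV/U\}$ if $\pi_h\ne\sigma_t$, and $b_h=0$ otherwise.
> 5. Pull an arm $I\sim w$ and observe the reward $Y$.
> 6. For every $h$, set $\ell_h=\frac\eta2\big[(Y-\lambda_I)^2-(Y-\nu_{h,I})^2\big]$ and $u_h\leftarrow u_he^{\ell_h+\beta b_h}$.
>
> Output an action with the most votes.

Testing convex hypotheses through closest points follows Goldenshluger et al. (2015). Choosing the experiment and the weight update from one saddle point follows exploration by optimization (Lattimore and György, 2021; Foster et al., 2022).

### 4.2 Theoretical Analysis of LFV

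**Theorem 3.** *For every action class, every $T\ge1$ and every instance, LFV satisfies*
$$\mathrm{Err}(\mu)\le\sqrt{K\log_2(4T)}\ \exp\Big(-\frac{T}{2560\,\kappa(\mathcal A)\,\rho(\mu)}\Big).$$

The proof is in Appendix C. The algorithm uses neither $\kappa(\mathcal A)$ nor $\rho(\mu)$.

Define the optimal price of $\mathcal A$ as the infimum of all $c$ for which some algorithm achieves $\mathrm{Err}(\mu)\le\exp(-T/(c\rho(\mu))+o(T))$ on every instance. By Theorems 1 and 3, **the optimal price of every action class lies between $\kappa(\mathcal A)$ and $2560\,\kappa(\mathcal A)$.** The same holds for transductive linear bandits (Appendix C.3).

Step 2 minimizes $\max_s\mathrm{Var}_{h\sim q}(\nu_{h,s})$, and $w$ is the vector of optimal multipliers. By Lemma 3, this is a convex program with $O(dM)$ variables and $O((K+d)M)$ constraints. We treat such programs as exactly solvable.

### 4.3 Comparison with Katz-Samuels et al. (2020) and Komiyama et al. (2025)

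The Peace bound has an exponent of order $T/((\rho+\gamma^*)\log\gamma(\mathcal A))$, where $\gamma^*$ and $\gamma(\mathcal A)$ are squared Gaussian widths. The term $\gamma^*$ can be of order $d\rho$, and the logarithm is unbounded over real-valued classes. Theorem 3 removes $\gamma^*$ from the exponent and replaces the logarithm with the optimal factor. However, Theorem 3 becomes informative only when $T$ exceeds order $\kappa\rho\log K$, so the Peace bound can be better at smaller budgets.

For best arm identification, Komiyama et al. (2025) showed that the one-shot game is asymptotically tight within a factor of two, for any measure of difficulty. Their constant is better than ours. Their practical algorithm needs an approximate solution of the game, which they supply for the sum of inverse squared gaps. LFV handles every action class without such an input, and its guarantee is non-asymptotic.

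Theorem 3 of Nakamura and Sugiyama (2023), in the version cited, would give a constant price for best arm identification. It therefore cannot hold as stated for all $d$, by our Theorems 1 and 2(d). We do not use it.

## 5 The Combinatorial Successive Cuts (CSC) Algorithm

In this section, $\mathcal A\subseteq\{0,\dots,B\}^d$ may be exponentially large. The player knows $d$ and $B$, and learns about $\mathcal A$ only through an oracle.

The *offline oracle* returns a maximizer of $\langle\theta,\pi\rangle$ over $\mathcal A$ for a given $\theta$. The *constrained oracle* of Nakamura and Sugiyama (2023) also lets the player prescribe the values of some coordinates, and reports when no action is feasible. The rule for breaking ties is part of the instance. Our algorithm uses the first oracle, and our lower bound allows the second.

### 5.1 CSC Algorithm

For a polytope $P$, let $L_s(P)$ be its width in coordinate $s$. Put $\mathrm{size}(P)=\|L(P)\|_2$ and $\mathrm{size}(\emptyset)=0$. Like Peace, CSC repeatedly halves a measure of the candidate set. Our measure can be computed by $2d$ linear optimizations.

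> **Algorithm 2: CSC**
>
> Set $k=1+\lceil\log_2(B\sqrt d)\rceil$, $\epsilon=1/(16T)$ and $P_1=\mathrm{conv}(\mathcal A)$. Pull each arm $n_0=\lfloor T/(2d)\rfloor$ times. For $t=1,\dots,k$, with $r_t=2^{k-t}$:
>
> 1. Pull each arm $s$ a further $m_s=\lfloor TL_s(P_t)^2/(2kr_t^2)\rfloor$ times.
> 2. Let $\hat\mu_s$ be the mean of these rewards if $m_s>n_0$, and the mean of the initial rewards otherwise.
> 3. Clip $\hat\mu$ to $[-1,1]^d$ and round its entries to multiples of $\epsilon/(dB)$, obtaining $\tilde\mu$.
> 4. Let $P_{t+1}=P_t\cap\{x:\langle\tilde\mu,x\rangle\ge z\}$, where $z$ is the smallest multiple of $\epsilon$ in $[-dB,dB+1]$ for which this set has size at most $r_t/2$. Fail if it is empty.
>
> Output the integer point in the bounding box of $P_{k+1}$, and fail if there is none.

### 5.2 Theoretical Analysis of CSC

**Theorem 4.** *Let $T\ge2d$. CSC uses at most $T$ pulls and $\mathrm{poly}(d,\log B,\log T)$ calls to the offline oracle, and*
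$$\mathrm{Err}(\mu)\le k\,2^d\exp\Big(-\frac{T}{256\sqrt{kd}\,\rho(\mu)}\Big).$$

For $B\ge d$, the price $\sqrt{kd}$ is of order $\sqrt{d\log B}$. The next theorem shows that this order is optimal.

**Theorem 5.** *For every $a\ge1$, there are constants $C$ and $d_0$ such that the following holds. Let $d\ge d_0$ and $d\le B\le2^{\sqrt d}$. For every $T$ and every randomized algorithm that makes at most $d^a$ calls to the constrained oracle, there are a class $\mathcal A\subseteq\{0,\dots,B\}^d$, an oracle for it, and a Gaussian instance $\mu\in[-1,1]^d$ with $\rho(\mu)\le B^4$, such that*
$$\mathrm{Err}(\mu)\ge\frac14\exp\Big(-\frac{CT}{\sqrt{d\log B}\ \rho(\mu)}\Big).$$

The proofs are in Appendices D and E. Theorem 5 needs no complexity-theoretic assumption. Since $\rho\le B^4$, the separation from Theorem 3 already occurs at budgets polynomial in $B$. When $B=\mathrm{poly}(d)$, it therefore also applies to algorithms that make $\mathrm{poly}(d,T)$ calls.

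## 6 Conclusion

We showed that $\kappa(\mathcal A)$ is the price of a fixed budget for every action class, up to a universal constant, and that LFV attains it. We also determined the worst-case price when only polynomially many oracle calls are allowed. It is polynomially larger, so optimality and oracle efficiency cannot both be achieved for general real-valued classes.

Our upper bounds assume bounded means, and we have not optimized their constants or prefactors. Determining the optimal budget for a constant probability of error, class by class, remains open.

## References

- J.-Y. Audibert, S. Bubeck, R. Munos (2010). Best arm identification in multi-armed bandits. COLT.
- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, K.-S. Jun (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- A. Carpentier, A. Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT.
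- L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. COLT.
- S. Chen, T. Lin, I. King, M. Lyu, W. Chen (2014). Combinatorial pure exploration of multi-armed bandits. NeurIPS.
- R. Degenne (2023). On the existence of a complexity in fixed budget bandit identification. COLT.
- T. Fiez, L. Jain, K. Jamieson, L. Ratliff (2019). Sequential experimental design for transductive linear bandits. NeurIPS.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan (2022). On the complexity of adversarial decision making. NeurIPS.
- M. Goldberger (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- A. Goldenshluger, A. Juditsky, A. Nemirovski (2015). Hypothesis testing by convex optimization. Electronic Journal of Statistics.
- M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.
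- J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson (2020). An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. NeurIPS.
- E. Kaufmann, O. Cappé, A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. JMLR.
- J. Komiyama, K. Jang, J. Honda (2025). Rate-optimal design for anytime best arm identification. arXiv:2510.23199.
- J. Komiyama, T. Tsuchiya, J. Honda (2022). Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS.
- A. Lalitha, K. Kalantari, Y. Ma, A. Deoras, B. Kveton (2023). Fixed-budget best-arm identification with heterogeneous reward variances. arXiv:2306.07549.
- T. Lattimore, A. György (2021). Mirror descent and the information ratio. COLT.
- M. Lemos, J. Oxley (2001). A sharp bound on the size of a connected matroid. Transactions of the AMS.
- A. Locatelli, M. Gutzeit, A. Carpentier (2016). An optimal algorithm for the thresholding bandit problem. ICML.
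- L. Maynard-Zhang, Z. Xiong, K. Jamieson, M. Fazel (2026). On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346.
- S. Nakamura, M. Sugiyama (2023). Fixed-budget real-valued combinatorial pure exploration of multi-armed bandit. arXiv:2310.15681.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Let $\lambda$ and $\mu$ be Gaussian instances, and let $N_s$ be the expected number of pulls of arm $s$ under $\lambda$. If $\Pr_\lambda[\pi^{\rm out}=\pi^*(\mu)]\le1/2$, then $\mathrm{Err}(\mu)\ge\frac14\exp(-\|\mu-\lambda\|_N^2)$.*

*Proof.* The Kullback–Leibler divergence between the two laws of the history is $\|\mu-\lambda\|_N^2/2$. Apply data processing to the event $\pi^{\rm out}\ne\pi^*(\mu)$, as in Kaufmann et al. (2016). The binary divergence satisfies $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, so
$$\tfrac12\|\mu-\lambda\|_N^2\ge\tfrac12\log(1/\mathrm{Err}(\mu))-\log2.\qquad\square$$

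Choose $\lambda$ that is covered by no $n$ with $|n|\le c$. For each action $\sigma$, consider the relatively open sets
$$\{n\ge 0:\|\mu-\lambda\|_n^2<1/\rho(\mu)\},\qquad \pi^*(\mu)\ne\sigma.$$
Their union contains the compact set $\{n\ge0:|n|\le c\}$, so finitely many of them suffice. Collect the corresponding $\mu$ for all $\sigma$. By homogeneity, we may scale these vectors and $\lambda$ together into $[-1,1]^d$.

Given an algorithm, let $N$ be its vector of expected pulls under $\lambda$, and let $\sigma$ be its most likely output under $\lambda$. Every other action is output with probability at most $1/2$. Since $|cN/T|\le c$, one of the collected instances has $\pi^*(\mu)\ne\sigma$ and $\|\mu-\lambda\|_N^2<T/(c\rho(\mu))$. Lemma 1 completes the proof. $\square$

## Appendix B: Proof of Theorem 2

### B.1 A Preparatory Lemma

A *face* of $\mathcal A$ is the set of maximizers in $\mathcal A$ of a linear function, possibly $\mathcal A$ itself. We write $\rho_F$ for (1) with $F$ in place of $\mathcal A$. The next lemma extends to arbitrary polytopes the separation of scales that Goldberger (2026) uses for best arm identification.

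**Lemma 2.** *We have $\kappa(\mathcal A)\ge1$. Moreover, let $F_1\subseteq\dots\subseteq F_m$ be faces with $|F_1|\ge2$. Let $u_1,\dots,u_m\in[-1,1]^d$ have disjoint supports. Suppose that $u_i$ has a unique maximizer $\pi^i$ on $F_i$, and that these maximizers are distinct. Then*
$$\kappa(\mathcal A)\ge\frac12\sum_{i=1}^m\frac1{\rho_{F_i}(u_i)}.$$

*Proof.* Let $v_i$ be a vector whose set of maximizers is $F_i$. For small $\epsilon>0$, set
$$\lambda=\sum_j\epsilon^{2(m-j)}v_j,\qquad t_i=\epsilon^{2(m-i)+1},\qquad\mu^i=\lambda+t_iu_i.$$

Consider $\langle\mu^i,\pi^i-\pi\rangle/t_i$. The terms of $\lambda$ with $j<i$ contribute $O(\epsilon)$. If $\pi\in F_i$, the terms with $j\ge i$ vanish, so the quantity tends to $\langle u_i,\pi^i-\pi\rangle$. If $\pi\notin F_i$, those terms are nonnegative and the term $j=i$ tends to infinity. Thus $\pi^*(\mu^i)=\pi^i$ for small $\epsilon$.

Take an optimal allocation for $\rho_{F_i}(u_i)$, multiply it by $1+\delta$, and add $\delta>0$ to each coordinate. The result is feasible for $\mu^i/t_i$ once $\epsilon$ is small. Hence
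$$\limsup_{\epsilon\to0}t_i^2\rho(\mu^i)\le\rho_{F_i}(u_i).$$
If $n$ covers $\lambda$ and $\pi^i$ is not the exception, it follows that
$$\sum_{s\in\operatorname{supp}u_i}n_s\ge\|u_i\|_n^2\ge\frac{1-o(1)}{\rho_{F_i}(u_i)}.\tag{3}$$

To prove $\kappa\ge1$, take $m=1$, let $F_1$ be an edge with direction $x$, and let $u_1=\pm\operatorname{sign}(x)$. The allocation $(|x_s|/\|x\|_1)_s$ shows that $\rho_{F_1}(u_1)\le1$. The two signs share the same $\lambda$ and have different maximizers, so (3) applies to one of them.

In general, sum (3) over all indices except the exceptional one. Each $1/\rho_{F_i}(u_i)$ is at most 1, so $\sum_i1/\rho_{F_i}(u_i)\le\kappa+1\le2\kappa$. $\square$

### B.2 Proof of (a)

Fix $\lambda$ and list the actions as $\pi^1,\dots,\pi^K$ in nonincreasing order of $\langle\lambda,\cdot\rangle$. We take $\pi^1$ as the exception. If $\pi^*(\mu)=\pi^i$ with $i\ge2$, then
$$\Delta(\pi^j)\le\langle\mu-\lambda,\pi^i-\pi^j\rangle\qquad\text{for all }j<i.\tag{4}$$
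By (2) and (4), $\|\mu-\lambda\|_\infty^2\ge1/\rho(\mu)$. So the all-ones vector covers $\lambda$, and $\kappa\le d$.

Now let $\mathcal A\subseteq\{0,\dots,B\}^d$. For $i\ge2$, put
$$D_i=\min_{w\in\Pi_d}\ \max_{j,j'\le i}\|\pi^j-\pi^{j'}\|_{1/w}^2\in[1,d^2B^2].$$
Group the indices by the value of $\lfloor\log_2D_i\rfloor$. For each group, take a minimizer $w$ for its largest index. Let $n$ be 8 times the sum of these minimizers, so that $|n|\le8+16\log_2(dB)$.

Suppose that $\pi^*(\mu)=\pi^i$ with $i\ge 2$, and let $j<i$ maximize $\Delta=\Delta(\pi^j)$. The allocation $n^*/\rho(\mu)$ and the triangle inequality give $D_i\le4\rho(\mu)\Delta^2$. For the minimizer $w$ chosen for the group of $i$, (4) gives
$$\Delta\le\|\mu-\lambda\|_w\sqrt{2D_i}\le\|\mu-\lambda\|_w\sqrt{8\rho(\mu)}\,\Delta.$$
Hence $n$ covers $\lambda$. $\square$

### B.3 Proof of (b)

For the lower bound, apply Lemma 2 with $F_i=\{0,a_1e_1,\dots,a_ie_i\}$ and $u_i=e_i$. The allocation $n_s=2a_s^2/a_i^2$ for $s\le i$ is feasible. So $\rho_{F_i}(u_i)\le2(a_1^2+\dots+a_i^2)/a_i^2$, and $\kappa\ge\Lambda/4$.

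For the upper bound, order the actions as in B.2. Let $c_j=\|\pi^j\|_2$ and $S_j=c_1^2+\dots+c_j^2$. Let $n$ give weight $2c_j^2/S_j$ to the arm used by each nonzero $\pi^j$.

Suppose that $\pi^*(\mu)=\pi^i$ with $i\ge 2$, and put $\Delta=\max_{j<i}\Delta(\pi^j)$ and $x_j=\langle\mu-\lambda,\pi^j\rangle$. By (4),
$$\|\mu-\lambda\|_n^2\ge\frac2{S_i}\sum_{j\le i}x_j^2\ge\max_{j<i}\frac{(x_i-x_j)^2}{S_i}\ge\frac{\Delta^2}{S_i}.$$
By (2), $n^*$ gives weight at least $c_j^2/\Delta^2$ to the arm of each nonzero $\pi^j$ with $j\le i$. Thus $\rho(\mu)\ge S_i/\Delta^2$, and $n$ covers $\lambda$.

It remains to bound $|n|$. Consider two adjacent squared values $0<x\le y$ that follow a prefix with sum $S$. Placing $x$ first, rather than $y$, increases $\sum_jc_j^2/S_j$ by
$$\frac{xy}{S+x+y}\Big(\frac1{S+x}-\frac1{S+y}\Big)\ge0.$$
So the increasing order maximizes this sum, and $|n|\le2\Lambda$. $\square$

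### B.4 Proof of (c)

Covering is preserved under limits of $(\lambda,n)$ with a fixed exception. We may therefore assume that $\lambda=(\lambda^l)_l$ has a unique best action $\sigma=(\sigma^l)_l$.

Write $g_l=\rho_{\mathcal A_l}^{-1/2}$. Let $w^l$ be an optimal allocation for $\lambda^l$, normalized to mass 1. Let $n^l$ cover $\lambda^l$ with $|n^l|\le\kappa(\mathcal A_l)$. Its exception must be $\sigma^l$, as one sees by taking $\mu=\lambda^l$ in Definition 1.

Fix $\mu$ with $\pi^*(\mu)\ne\sigma$, and put $\delta_l=\|\mu^l-\lambda^l\|_{n^l+w^l}$. We claim that
$$g_l(\mu^l)\le g_l(\lambda^l)+\delta_l\qquad\text{for every }l.\tag{5}$$

If $\pi^*(\mu^l)\ne\sigma^l$, this follows from the covering property. Otherwise, let $w'$ be a normalized optimal allocation for $\mu^l$. Call a nonzero difference $x=\sigma^l-\pi$ *tight* if $\langle\lambda^l,x\rangle=g_l(\lambda^l)\|x\|_{1/w^l}$.

Some tight $x$ satisfies $\|x\|_{1/w'}\ge\|x\|_{1/w^l}$. Indeed, $\|x\|_{1/w}$ is convex in $w$, so otherwise a small step from $w^l$ toward $w'$ would make every constraint strict, contradicting the optimality of $w^l$. For this $x$,
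$$\langle\mu^l-\lambda^l,x\rangle\ge\big(g_l(\mu^l)-g_l(\lambda^l)\big)\|x\|_{1/w^l},$$
and Cauchy–Schwarz gives (5).

Next, let $r=\sum_lg_l(\lambda^l)^{-2}$ and $\alpha_l=g_l(\lambda^l)^{-2}/r$. Let $n$ equal $\alpha_l(n^l+w^l)$ on the $l$-th set of arms, and put $\delta^2=\|\mu-\lambda\|_n^2=\sum_l\alpha_l\delta_l^2$.

For some $l$, the vector $x=\sigma^l-\pi^*(\mu^l)$ is nonzero. It satisfies $\langle\lambda^l-\mu^l,x\rangle\ge g_l(\lambda^l)\|x\|_{1/w^l}$. So $\delta_l\ge g_l(\lambda^l)$ for this $l$, and $\delta\ge r^{-1/2}$. Now (5) gives, for every $l$,
$$g_l(\mu^l)\le(r^{-1/2}+\delta)/\sqrt{\alpha_l}\le2\delta/\sqrt{\alpha_l}.$$
The constraints in (1) that change only one factor show that
$$\rho(\mu)\ge\sum_lg_l(\mu^l)^{-2}\ge\frac1{4\delta^2}.$$
Thus $4n$ covers $\lambda$, and $|4n|\le4(\max_l\kappa(\mathcal A_l)+1)\le8\max_l\kappa(\mathcal A_l)$. $\square$

### B.5 Proof of (d)

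The class of bases is the product of the classes of bases of the components. Components with one element give constant coordinates and can be ignored. The upper bound then follows from (a) and (c).

For the lower bound, we use the theorem of Lemos and Oxley (2001): a connected matroid with at least two elements, whose largest circuit and cocircuit have sizes $p$ and $p'$, has at most $pp'/2$ elements. Our matroid therefore has a circuit or cocircuit of size $p\ge\sqrt{2c}$. Complementing all bases preserves $\kappa$, so we may assume that it is a circuit $C=\{1,\dots,p\}$.

Extend $C\setminus\{1\}$ to a basis, and let $J$ be the part of this basis outside $C$. The bases whose part outside $C$ equals $J$ are exactly the sets $J\cup C\setminus\{s\}$ with $s\in C$.

For $2\le i\le p$, those with $s\le i$ form a face $F_i$, because they are singled out by fixing coordinates. Take $u_i=-e_i$. Weight 2 on each of the first $i$ arms shows that $\rho_{F_i}(u_i)\le2i$. Lemma 2 gives $\kappa\ge\sum_{i=2}^p1/(4i)=\Omega(\log c)$. $\square$

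### B.6 Explicit Knapsack Instances

Let $d\ge2$, $a_s=2^s$ and $\lambda_s=-4^{s-d}$. Obtain $\mu^i$ from $\lambda$ by changing the sign of coordinate $i$. Its best action is $a_ie_i$.

The gap of $a_se_s$ for $s\ne i$ is at least $\Gamma_s=4^{-d}8^{\max\{i,s\}}$, and the gap of $0$ is $\Gamma_i=4^{-d}8^i$. So $n_s=2a_s^2/\Gamma_s^2$ is feasible, and
$$\rho(\mu^i)\le2\big(\tfrac43+\tfrac1{15}\big)\lambda_i^{-2}\le3\lambda_i^{-2}\le16^d.$$

Under $\lambda$, at least $d-1$ of the actions $a_ie_i$ are output with probability at most $1/2$. For one of them, $N_i\le T/(d-1)$. Lemma 1 gives
$$\mathrm{Err}(\mu^i)\ge\frac14\exp\Big(-\frac{12T}{(d-1)\rho(\mu^i)}\Big).$$
Take $d=\lfloor\log_{32}T\rfloor$, so that $T/\rho\ge T^{1/5}$. A guarantee $\mathrm{poly}(K,T)\exp(-T/(f(T)\rho))$ then forces $1/f(T)\le12/(d-1)+O(T^{-1/5}\log T)$. Hence $f(T)=\Omega(\log T)$.

## Appendix C: Proof of Theorem 3

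We write $\kappa=\kappa(\mathcal A)$ and $\langle x,y\rangle_w=\sum_sw_sx_sy_s$.

### C.1 Preparatory Lemmas

**Lemma 3.** *Each $C_h$ is compact and convex.*

*Proof.* For $h=(\pi,j)$, the set $C_h$ is the projection onto $\nu$ of
$$\big\{(\nu,\omega)\in[-1,1]^d\times\Pi_d:\ \langle\nu,\pi-\pi'\rangle\ge2^{-j/2}\|\pi-\pi'\|_{1/\omega}\ \text{ for all }\pi'\in\mathcal A\big\}.$$
The map $\omega\mapsto\|x\|_{1/\omega}$ is the Euclidean norm of the nonnegative convex functions $|x_s|\omega_s^{-1/2}$. It is therefore convex, and it is lower semicontinuous. So the displayed set is compact and convex. $\square$

The objective in Step 2 is continuous, linear in $w$, and convex in $(\nu_h)_h$. A saddle point therefore exists. Fix one round, and write $a_h=\nu_h-\lambda$. Then $\sum_hq_ha_h=0$ and $V=\sum_hq_h\|a_h\|_w^2$.

**Lemma 4.** *The following hold in every round.*

*(i) If $\mu\in C_h$, then $\langle a_h,\mu-\lambda\rangle_w\ge\|a_h\|_w^2$.*

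*(ii) $\sum_hq_hb_h\le V$.*

*(iii) If $\pi_h\ne\sigma_t$, then $b_h\ge\tau_h/\kappa$.*

*Proof.* The gradient of the objective in $\nu_h$ is $2q_h\operatorname{diag}(w)a_h$, and $q_h>0$. Optimality over the convex set $C_h$ gives $\langle a_h,\mu-\nu_h\rangle_w\ge0$, which is (i). Part (ii) follows from the definitions of $b_h$ and $U$.

For (iii), take a vector $n$ that covers $\lambda$, with exception $\sigma$, and increase it until $|n|=\kappa$. The saddle point property gives
$$V\ge\sum_hq_h\|\nu_h-\lambda\|_{n/\kappa}^2\ge\frac1\kappa\sum_{h:\pi_h\ne\sigma}\frac{q_h}{\rho(\nu_h)}\ge\frac1\kappa\sum_{h:\pi_h\ne\sigma}q_h\tau_h\ge\frac U\kappa.$$
Since $\tau_h/\kappa\le1$, the claim follows. $\square$

**Lemma 5.** *Conditionally on the past, under the true instance $\mu$,*
$$\mathbb E\sum_hq_he^{\ell_h+\beta b_h}\le1,\qquad\text{and}\qquad\mathbb E\,e^{-\ell_h}\le1\ \text{ whenever }\mu\in C_h.$$

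*Proof.* Condition also on $I$, and write $a=a_{h,I}$ and $m=\mu_I-\lambda_I$. Then $|a|,|m|\le2$ and $\ell_h=\eta a(Y-\lambda_I)-\eta a^2/2$. We use $e^x\le1+x+x^2$ for $|x|\le1$.

By the sub-Gaussian assumption, $\mathbb E[e^{\ell_h+\beta b_h}\mid I]\le e^x$, where
$$x=\eta am-\tfrac12(\eta-\eta^2)a^2+\beta b_h.$$
We have $|x|\le3\eta|a|+\beta b_h\le1$ and $x^2\le18\eta^2a^2+2\beta^2b_h$. Average over $I\sim w$ and $h\sim q$. The term $\eta am$ vanishes because $\sum_hq_ha_h=0$. By Lemma 4(ii),
$$\mathbb E\sum_hq_he^{\ell_h+\beta b_h}\le1+\Big(-\frac\eta2+\frac{37}2\eta^2+\beta+2\beta^2\Big)V\le1.$$
The last step uses $\eta/2-37\eta^2/2>0.0033$ and $\beta+2\beta^2<0.0032$.

Similarly, $\mathbb E[e^{-\ell_h}\mid I]\le e^y$, where $y=-\eta am+\frac12(\eta+\eta^2)a^2$ and $|y|\le4\eta|a|\le1$. If $\mu\in C_h$, Lemma 4(i) gives
$$\mathbb E\,e^{-\ell_h}\le1+\Big(-\frac\eta2+\frac{33}2\eta^2\Big)\|a_h\|_w^2\le1.\qquad\square$$

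### C.2 Proof of the Theorem

If $\rho(\mu)>T$, the claimed bound exceeds 1. Otherwise, $h=(\pi^*,\lceil\log_2\rho(\mu)\rceil)$ is a hypothesis with $\mu\in C_h$ and $\tau_h\ge1/(2\rho(\mu))$.

Let $S$ and $G$ be the sums of $\ell_h$ and $b_h$ over the $T$ rounds. Let $Z$ be the final total weight $\sum_{h'}u_{h'}$. Iterating Lemma 5 gives $\mathbb EZ\le1$ and $\mathbb Ee^{-S}\le1$. Since $Z\ge u_h=e^{S+\beta G}/M$, Cauchy–Schwarz gives
$$\mathbb E\,e^{\beta G/2}\le\sqrt M\ \mathbb E\sqrt{Ze^{-S}}\le\sqrt M.$$

If the output is wrong, then $\pi^*$ received at most $T/2$ votes. By Lemma 4(iii), this implies $G\ge T/(4\kappa\rho(\mu))$. Markov's inequality now gives
$$\mathrm{Err}(\mu)\le\sqrt M\exp\Big(-\frac{\beta T}{8\kappa\rho(\mu)}\Big).$$
Finally, $M\le K\log_2(4T)$ and $8/\beta=2560$. $\square$

### C.3 Linear Bandits

In a transductive linear bandit, the vector of arm means lies in a known subspace $W\subseteq\mathbb R^d$. Each target is a linear functional on $W$, so we may take $\mathcal A\subset W$. Restrict $\mu$, $\lambda$ and $\nu$ to $W$, and replace $\|x\|_{1/n}$ by
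$$\|x\|_{n,*}=\sup\{\langle u,x\rangle:u\in W,\ \|u\|_n\le1\}.$$
Then (1) is the usual complexity of Fiez et al. (2019). The proofs of Theorems 1 and 3 carry over once three facts are checked.

- **Basic bounds.** For $u\in W$, we have $\langle u,\pi^*-\pi\rangle\le\|u\|_\infty\sqrt\rho\,\Delta(\pi)$. This gives $\rho\ge1$ on $W\cap[-1,1]^d$, and $\kappa\le d$ as in B.2.
- **Convexity.** The function $\|x\|_{w,*}^{-2}=\inf\{\|u\|_w^2:u\in W,\langle u,x\rangle=1\}$ is concave and upper semicontinuous in $w$. So $\|x\|_{w,*}$ is convex and lower semicontinuous, and Lemma 3 holds.
- **The bound $\kappa\ge1$.** By the minimax theorem, $\min_{w\in\Pi_d}\|x\|_{w,*}=\max\{\langle u,x\rangle:u\in W,\|u\|_\infty\le1\}$. A maximizer $u$ replaces $\operatorname{sign}(x)$ in the proof of Lemma 2.

## Appendix D: Proof of Theorem 4

**Step 1: Resources.** By construction, $\mathrm{size}(P_t)\le r_t$. So each round uses at most $T/(2k)$ pulls, and the initial phase uses at most $T/2$.

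Each $P_t$ is $\mathrm{conv}(\mathcal A)$ intersected with at most $k$ halfspaces of encoding length $\mathrm{poly}(d,\log B,\log T)$. For rational polyhedra with a known bound on the encoding length of their vertices or facets, linear optimization and separation are polynomially equivalent (Grötschel et al., 1988). We can therefore optimize over $P_t$ with polynomially many oracle calls. The value $z$ is found by binary search.

Since $\mathrm{size}(P_{k+1})\le1/2$, the output is correct whenever $\pi^*\in P_{k+1}$. We may assume that $\rho=\rho(\mu)\le T$, since otherwise the claimed bound exceeds 1.

**Step 2: Losing the best action requires a large deviation.** Suppose that $\pi^*\in P_t\setminus P_{t+1}$. Then $z>-dB$. By the minimality of $z$, the set $P'=P_t\cap\{\langle\tilde\mu,\cdot\rangle\ge z-\epsilon\}$ has size greater than $r_t/2$.

Let $\pi\in P'$ have the largest gap $\Delta$, and put $x=\pi^*-\pi$. By (2), $L_s(P')\le2\sqrt{n_s^*}\,\Delta$. Hence
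$$r_t\le4\sqrt\rho\,\Delta.\tag{6}$$
Since $r_t\ge1$ and $\rho\le T$, this gives $\Delta\ge4\epsilon$.

Let $N_s=\max\{n_0,m_s\}$. We have $\langle\tilde\mu,x\rangle<\epsilon$, and rounding changed this inner product by at most $\epsilon$. Clipping moves each coordinate closer to $\mu$. Therefore
$$\Delta/2\le\|\hat\mu-\mu\|_N\,\|x\|_{1/N}.\tag{7}$$

The sample sizes satisfy
$$N_s\ge\max\Big\{\frac T{4d},\frac{TL_s(P_t)^2}{4kr_t^2}\Big\}\ge\frac{TL_s(P_t)}{4r_t\sqrt{kd}}.$$
Using $|x_s|\le L_s(P_t)$, then (2) and (6), we obtain
$$\|x\|_{1/N}^2\le\frac{4r_t\sqrt{kd}}T\|x\|_1\le\frac{16\sqrt{kd}\,\rho\Delta^2}T.$$
With (7), this gives $\|\hat\mu-\mu\|_N^2\ge T/(64\sqrt{kd}\,\rho)$.

**Step 3: Conclusion.** The quantity $\|\hat\mu-\mu\|_N^2$ is at most the sum of the $d$ squared standardized errors from the initial phase and the at most $d$ from round $t$. Each standardized error $\xi$ is 1-sub-Gaussian given the earlier history, so $\mathbb Ee^{\xi^2/4}\le\sqrt2$ conditionally. Thus $\mathbb E\exp(\|\hat\mu-\mu\|_N^2/4)\le2^d$. Markov's inequality and a union bound over the $k$ rounds complete the proof. $\square$

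## Appendix E: Proof of Theorem 5

We hide one action from the oracle. Detecting it from rewards requires samples from a small set of arms that the player does not know.

**Step 1: The classes.** In this proof, set
$$k=\lfloor(\log_2B)/4\rfloor,\qquad m=\lfloor\sqrt{d/(2k)}\rfloor,\qquad r=\lceil4a\rceil+8.$$
For large $d$, we have $k\ge1$, $m\ge d^{1/4}$, $\sqrt m\ge6r$ and $6rm2^k\le B$.

Form $k$ blocks, each consisting of $m$ groups of $m$ arms. Give each block one additional *marker* arm. This uses at most $d$ arms. For $x\in\mathbb Z^{m^2}$, let $[i,x]$ be the action that equals $2^ix$ on block $i$, equals 1 on marker $i$, and is zero elsewhere. Define
$$\mathcal A_0=\{[i,x]:1\le i\le k,\ x\in\mathbb Z^{m^2},\ \|x\|_2\le3rm\}.$$

Let $\gamma_i=4^{i-k}$. Let $\lambda$ equal $-\gamma_i/2$ on marker $i$ and zero on all other arms. The *reference run* is the run of the algorithm with class $\mathcal A_0$ and Gaussian means $\lambda$. Fix a block $j$ that it pulls at most $T/k$ times in expectation.

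Draw $v\in\{-1,0,1\}^{m^2}$ by choosing, independently in each group, one uniform position and a uniform sign. Put
$$\mathcal A_v=\mathcal A_0\cup\{[j,mv]\}.$$
The oracle for $\mathcal A_v$ answers as the oracle for $\mathcal A_0$ does, unless $[j,mv]$ is the unique feasible maximizer. All entries have absolute value at most $3rm2^k$. A common translation, which does not affect the problem, places these classes in $\{0,\dots,B\}^d$.

**Step 2: A fixed query returns $[j,mv]$ with probability at most $2m^{-r}$.** Let $J$ be the set of arms in block $j$ whose values the query prescribes. The hidden action is feasible only if two conditions hold. The prescriptions outside block $j$ must agree with the actions $[j,\cdot]$, and $v_J$ must equal one particular vector $y\in\{-1,0,1\}^J$. If $y$ has more than $r$ nonzero entries, the second condition has probability at most $m^{-r}$.

Otherwise, assume that the first condition holds. Every integer $x$ with $x_J=my$ and $\|x_{J^c}\|_2\le2rm$ then gives a feasible action $[j,x]\in\mathcal A_0$. Let $\theta$ be the objective restricted to the free arms of block $j$. If $\theta=0$, the hidden action is not the unique maximizer. So assume that $\|\theta\|_2=1$.

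Rounding $\frac32rm\,\theta$ to the nearest integer point moves it by at most $m/2$. This gives a feasible $x$ with $\langle\theta,x\rangle\ge rm$. Hence the hidden action is returned only if $\langle\theta,v\rangle>r$.

Take $z=\log m$. Since $\cosh(z\theta_s)-1\le\theta_s^2(\cosh z-1)$, we have
$$\mathbb Ee^{z\langle\theta,v\rangle}=\prod_{\text{groups }g}\Big(1+\frac1m\sum_{s\in g}(\cosh(z\theta_s)-1)\Big)\le\exp\Big(\frac{\cosh z-1}m\Big)\le2.$$
Thus $\Pr[\langle\theta,v\rangle>r]\le2m^{-r}$.

**Step 3: Choosing $v$.** Couple the run with class $\mathcal A_v$ and means $\lambda$ to the reference run, which is independent of $v$. The two runs agree unless a query of the reference run reveals the hidden action. The output of the reference run equals the hidden action with probability at most $m^{-m}\le m^{-r}$. These two events have total probability at most
$$2(d^a+1)m^{-r}\le4/d^2\le1/(8d).$$

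Therefore, on average over $v$, the run with $\mathcal A_v$ outputs $[j,mv]$ with probability at most $1/8$. Its expected number of pulls on the support of $v$ is at most $T/(km)+T/(8d)\le2T/(km)$.

By Markov's inequality, we can fix $v$ for which the output probability is at most $1/2$ and the expected number of these pulls is at most $4T/(km)$.

**Step 4: An easy instance.** Let $t=\gamma_j/(2^jm^2)$, and obtain $\mu\in[-1,1]^d$ from $\lambda$ by adding $tv$ on block $j$. Under $\mu$:

- the hidden action has value $\gamma_j/2$;
- every other action of block $j$ has value at most $\gamma_j(3r/\sqrt m-1/2)\le0$;
- every action of block $i\ne j$ has value $-\gamma_i/2$.

So $\pi^*=[j,mv]$, and each $[i,x]\in\mathcal A_0$ has gap at least $\Gamma_i=\max\{\gamma_i,\gamma_j\}/2$.

Let $n$ give weight $16(3rm2^i/\Gamma_i)^2$ to each arm of block $i$ and to marker $i$. Add a further weight $16m(m2^j/\Gamma_j)^2$ to each arm in the support of $v$. The difference $\pi^*-[i,x]$ is a sum of two block parts and two marker parts. Each part has $\|\cdot\|_{1/n}$ at most $\Gamma_i/4$, so $n$ is feasible in (1).

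Since $2^i/\Gamma_i=2^{-|i-j|}\cdot2/(tm^2)$ and $\sum_i4^{-|i-j|}\le5/3$, we obtain
$$\rho(\mu)\le|n|\le\frac{1920r^2+64}{t^2}\le\frac{2000r^2}{t^2}.$$
Also $t\ge4^{-k}/m^2\ge B^{-3/2}$, so $\rho(\mu)\le B^4$ for large $d$.

**Step 5: Conclusion.** Apply Lemma 1 with the class $\mathcal A_v$ and the instances $\lambda$ and $\mu$. By Steps 3 and 4,
$$\mathrm{Err}(\mu)\ge\frac14\exp\Big(-\frac{4t^2T}{km}\Big)\ge\frac14\exp\Big(-\frac{8000\,r^2\,T}{km\,\rho(\mu)}\Big).$$
Since $km=\Theta(\sqrt{d\log B})$ and $r$ depends only on $a$, the theorem follows. $\square$
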